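# A Classification of Convex Cones for Duality Theorems in Infinite Linear Programming Problems

Claude

*Autonomous unpublished manuscript*

## §1. Introduction with problem setting

A duality theorem in infinite linear programming usually rests on a hypothesis about the cone in which the variable moves. Nakamura and Yamasaki [12] worked with locally compact cones, and showed by an example that this hypothesis cannot simply be dropped. The purpose of this paper is to determine how the duality theory depends on the cone. We shall prove that, up to a rewriting of programs which preserves their duality properties, separable Fréchet spaces contain exactly three closed convex cones of dimension at least two.

Let $X,Y$ and $Z,W$ be two pairs of real linear spaces in separated duality, the pairings being written $y(x)$ and $w(z)$. Topological terms refer to the weak topologies unless another topology is named. A *cone* is a convex cone containing $0$, and its dimension is that of its linear span. Fix a closed cone $P$ in $X$. A *program over $P$* is a triple $\Lambda=(A,Q,y_0)$, where $A$ is a continuous linear map from $X$ into some $Z$, $Q$ is a closed cone in $Z$, and $y_0\in Y$. With each $z_0\in Z$ we associate two problems:

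(1.1) Find $M(z_0)=\inf\{y_0(x);\ x\in P,\ Ax-z_0\in Q\}$.

(1.2) Find $M^*(z_0)=\sup\{w(z_0);\ w\in S^*\}$, where $S^*=\{w\in Q^+;\ y_0-A^*w\in P^+\}$.

Here $P^+$ and $Q^+$ are the dual cones, $\inf\emptyset=\infty$ and $\sup\emptyset=-\infty$. Both problems are determined by Kretschmer's set

$$H=\{(z,r)\in Z\times\mathbb R;\ Ax-z\in Q\ \text{ and }\ y_0(x)\le r\ \text{ for some }x\in P\},$$

because

$$M(z_0)=\inf\{r;\ (z_0,r)\in H\},\qquad S^*=\{w;\ w(z)\le r\ \text{ for all }(z,r)\in H\}.\tag{1.3}$$

If $H$ is closed and one of $M(z_0)$, $M^*(z_0)$ is finite, the two are equal ([10], [12; Theorem 1.1]). The question of when $H$ is closed is problem (H) of [12]. By [12; Theorem 3.1], $H$ is closed if $P$ is locally compact and the following condition holds:

(F) The only $x\in P$ with $Ax\in Q$ and $y_0(x)\le0$ is $x=0$.

To compare cones, we say that a program $\Lambda'$ *represents* $\Lambda$ if its constraint space is $V\times Z$ for some paired space $V$, and

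$$H'=\{(v,z,r);\ (z,r-\lambda(v))\in H\}$$

for some continuous linear functional $\lambda$ on $V$. This relation is transitive. It implies that $H'$ is closed exactly when $H$ is, and by (1.3) that the dual feasible set of $\Lambda'$ is $\{\lambda\}\times S^*$. Thus each of (1.1) and (1.2) has the same value for $\Lambda'$ at $(0,z_0)$ as for $\Lambda$ at $z_0$, and has an optimal solution in both cases or in neither. Our basic problem is:

(R) When is every program over $P_1$ represented by a program over $P$?

Two cones are *equivalent* if this holds in both directions. As in problem (H), no restriction is placed on the constraint cone.

We call $X$ *admissible* if it is a Souslin space and is quasi-complete for the Mackey topology. Separable Fréchet spaces, always paired with their duals, are admissible. So are weak* duals of separable Banach spaces and the usual spaces of test functions and distributions. A closed cone in an admissible space is of

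- *type 1* if it is $\sigma$-compact;
- *type 2* if it is a countable union of bounded sets but is not $\sigma$-compact;
- *type 3* otherwise.

THEOREM 1.1. *Let $P_1$ be a closed cone in a separable Fréchet space, and $P$ a closed cone of dimension at least two in an admissible space. Every program over $P_1$ is represented by a program over $P$ if and only if the type of $P_1$ does not exceed the type of $P$.*

Write $\omega=\mathbb R^{\mathbb N}$, and denote the usual positive cones by the subscript $+$.

COROLLARY. *Every closed cone of dimension at least two in a separable Fréchet space is equivalent to exactly one of $\mathbb R^2_+$, $\ell^1_+$ and $\omega_+$.*

In §2 we prove two theorems on cones, from which Theorem 1.1 is deduced in §3. The remaining sections apply the construction to closed cones $P$ in admissible spaces. In §4 we show that local compactness is necessary for [12; Theorem 3.1]; without it, programs satisfying (F) reproduce the values of all programs over Fréchet cones of at most the same type. In §§5 and 6 the constraint spaces are separable Fréchet spaces. We show that all programs over $P$ have exact dual problems with Borel data if and only if $P$ is of type 1. We also show that problem (H) is coanalytic for type 1, whereas for every other cone it is $\Pi^1_2$-complete for suitable data. In finite dimensions, by contrast, exact duals and exact criteria for closedness are available ([11], [14], [15]).

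## §2. Main results on convex cones

We shall use three standard facts about an admissible space $X$.

(A.1) Every subset of $X$ is separable and Lindelöf. Hence a subset of $Y$ which separates the points of $X$ contains a sequence with the same property, called a *total sequence*. Also, in any Souslin paired space, a closed cone is defined by countably many homogeneous continuous linear inequalities.

(A.2) If $\{x_n\}$ is bounded, then $a\mapsto\sum a_nx_n$ is a continuous map of the Banach space $\ell^1$ into $X$.

(A.3) The closed absolutely convex hull of a compact set is compact (Krein's theorem [16; IV, 11.4]).

LEMMA 2.1. *A closed cone $P$ in a separable Fréchet space is of type 1 (resp. of type at most 2) if and only if $P\cap U$ is compact (resp. bounded) for some closed convex neighborhood $U$ of $0$ in the Fréchet topology.*

PROOF. Sufficiency follows from $P=\bigcup n(P\cap U)$. Conversely, let $P$ be covered by compact (resp. closed bounded) sets $B_n$. By Baire's theorem there are $n$, $u\in P$ and $U$ with $P\cap(u+U)\subset B_n$. Then the closed set $P\cap U$ lies in $B_n-u$.

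EXAMPLE 2.1. Closed cones in separable reflexive Banach spaces are of type 1. The positive cones of $\ell^1$, $L^1[0,1]$, $C[0,1]$ and the trace class operators on $\ell^2$ are of type 2. Those of $\omega$, $C(\mathbb R)$ and $C^\infty[0,1]$ are of type 3.

Put $E_1=\mathbb R$, $E_2=c_0$ and $E_3=\omega$, with their coordinatewise orders. Our first theorem maps a cone of type $i$ onto a cofinal subset of $E_i$.

THEOREM 2.1. *Let $P$ be a closed cone of type $i$ and of dimension at least two in an admissible space $X$, and let $g\in Y$ take both signs on $P$. There is a continuous linear map $T:X\to E_i$ such that the system*

$$x\in P,\qquad Tx\ge t,\qquad g(x)=r\tag{2.1}$$

*has a solution for every $(t,r)\in E_i\times\mathbb R$. If $P$ is not locally compact, then $T$, a total sequence $\{h_j\}$ and a sequence $\{l_j\}$ in $Y$ can be so chosen that (2.1) always has a solution with*

$$h_j(x)^2\le l_j(x)\quad\text{for all }j.\tag{2.2}$$

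PROOF. Fix $u_1,u_2\in P$ with $g(u_1)=1$ and $g(u_2)=-1$, and put $C=P\cap g^{-1}(0)$. The map

$$x\mapsto\bigl(x+\max(g(x),0)\,u_2+\max(-g(x),0)\,u_1,\ g(x)\bigr)$$

is a homeomorphism of $X$ onto $g^{-1}(0)\times\mathbb R$ under which bounded sets correspond. It carries $P$ onto a closed subset of $C\times\mathbb R$. Hence $C$ is of type $i$, and is locally compact exactly when $P$ is. Given $r$, put $u=ru_1$ if $r\ge0$ and $u=-ru_2$ otherwise. We seek a solution of (2.1) in $u+C$.

If $P$ is locally compact, then $i=1$. We have $C\ne\{0\}$, since otherwise $u_1+u_2=0$ and $P$ would be a line. Any $T\in Y$ which is positive somewhere on $C$ will then do. From now on $C$ is not locally compact.

*The case $i=3$.* Let $\psi$ map $\mathbb N^{\mathbb N}$ continuously onto $C$. For a finite sequence $s$, let $N_s$ be the set of its infinite extensions. If $\psi(N_s)$ is not a countable union of bounded sets, the same holds for some immediate extension of $s$. So there is $\sigma\in\mathbb N^{\mathbb N}$ such that $\psi(N_{\sigma|k})$ is unbounded for every $k$. On the other hand, each $y\in Y$ is bounded on this set for large $k$, by continuity.

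Take any total sequence $\{h_j\}$. We can choose $k_1<k_2<\cdots$ and $f_j\in Y$ so that, with $C_j=\psi(N_{\sigma|k_j})$, the functional $h_j$ is bounded on $C_j$, while $f_j$ is unbounded above on $C_j$ and bounded on $C_{j+1}$. Put $Tx=(f_j(x))$ and $l_j=f_j$.

For any choice of $x_j\in C_j$ we have $x_j\to\psi(\sigma)$. Hence $x=u+\sum2^{-j}x_j$ exists and lies in $u+C$. With $x^{(j)}=u+\sum_{m<j}2^{-m}x_m$, we have

$$|h_j(x)|\le|h_j(x^{(j)})|+\sup_{C_j}|h_j|,\qquad f_j(x)\ge f_j(x^{(j)})+2^{-j}f_j(x_j)-\sup_{C_{j+1}}|f_j|.$$

The first bound depends only on $u,x_1,\dots,x_{j-1}$. We can therefore choose the $x_j$ successively so that $f_j(x)\ge\max(t_j,h_j(x)^2)$ for all $j$.

*The cases $i=1,2$.* We shall find $T$, a bounded set $B\subset C$, a sequence $\{v_n\}$ in $C$, elements $e\in E_i$ and $l\in Y$, and a total sequence $\{h_j\}$, such that:

(α) for every $t\in E_i$ there are $m\ge0$ and $x'\in mB$ with $Tx'\ge t$;

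(β) $Tv_n\ge-e$ and $l(v_n)\ge n$ for all $n$, and each $h_j$ is bounded on $\{v_n\}$.

This is enough. Multiplying the $h_j$ by positive constants, we may assume that $|h_j|\le1$ on $B\cup\{v_n\}\cup\{u_1,u_2\}$. Put $l_j=l$, choose $x'\in mB$ with $Tx'\ge t+e-Tu$, and let $x=u+x'+v_n$. Then (2.1) holds and $|h_j(x)|\le|r|+m+1$ for all $j$. So (2.2) holds when $n$ is large.

Let $i=1$. By (A.3), $C$ is covered by an increasing sequence of compact absolutely convex sets $D_n$. Take any total sequence $\{h_j\}$. The closed set $\{x\in C;\ |h_j(x)|\le1\text{ for }j\le n\}$ is not compact, for otherwise its multiples would make $C$ locally compact. So it contains a point $v_n\notin nD_n$.

Suppose that $\{v_n\}$ is bounded. By (A.2) and Baire's theorem in $\ell^1_+$, there are $N$, $\varepsilon>0$ and $a\in\ell^1_+$ such that $\sum a_kv_k$ and all the points $\sum a_kv_k+\varepsilon v_n$ lie in $D_N$. Then $v_n\in(2/\varepsilon)D_N\subset nD_n$ for large $n$, a contradiction. Passing to a subsequence, we thus obtain $l\in Y$ with $l(v_n)\ge n$. Now $T=l$, $B=\{v_1\}$ and $e=0$ satisfy (α) and (β).

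Let $i=2$. Then $C$ contains a bounded closed convex set $B$ which is not compact. Its closure in the algebraic dual of $Y$ is compact, and so contains a point $\xi\notin X$. Since $B$ is convex and complete for the Mackey topology, it is weakly closed in the Mackey completion of $X$. Hence $\xi$ does not belong to that completion. By Grothendieck's theorem [16; IV, 6.2], $\xi$ is discontinuous on some compact absolutely convex set $D\subset Y$. This set is metrizable, since $X$ is separable. Taking differences and rescaling, we obtain a sequence $f_k\to0$ in a multiple of $D$ with $\xi(f_k)=2$.

The kernel of $\xi$ separates the points of $X$, because $\xi\notin X$. Choose a total sequence $\{h_j\}$ in it. Selecting alternately a later term of $\{f_k\}$ and a point of $B$ near $\xi$, and renumbering, we obtain $x_n\in B$ with

$$f_k(x_n)\ge1\ \ (k\le n),\qquad|f_k(x_n)|\le4^{-k}\ \ (k>n),\qquad|h_j(x_n)|\le1/n\ \ (j\le n).$$

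Put $Tx=(f_k(x))\in c_0$. For $a\in\ell^1$, the partial sums of $\sum a_kf_k$ stay in a multiple of $D$ and converge pointwise on $X$. So the sum belongs to $Y$, and $T$ is continuous.

Given $t\in c_0$, take a decreasing positive null sequence $t'\ge t$. Put $\tau_k=t'_k+2\cdot4^{-k}t'_1$ and $x'=\sum(\tau_n-\tau_{n+1})x_n\in\tau_1B$. Since $\tau_1\le2t'_1$, we have

$$f_k(x')\ge\tau_k-4^{-k}\tau_1\ge t'_k.$$

This proves (α). Finally, (β) holds with $v_n=nx_n$, $e=(k4^{-k})$ and $l=f_1$.

REMARK 2.1. The case $i=3$ combines Eidelheit's construction [4] with the tree argument of Hurewicz-type theorems [9; §21]. The triangular system in the case $i=2$ is of the kind introduced by James [7]. For Banach spaces, cones of type 1 are the reflexive cones of [2], which were characterized there by the absence of a closed subcone isomorphic to $\ell^1_+$. A related classification, of families of compact sets by their cofinal types, is due to Fremlin [6].

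Our second theorem goes in the opposite direction: the points of a cone can be confined to compact sets by bounds taken from $E_i$.

THEOREM 2.2. *Let $P_1$ be a closed cone of type at most $i$ in a separable Fréchet space. There is a cone $\Gamma\subset E_i\times P_1$ with the following properties:*

(a) *For every $u\in P_1$ there is $e$ with $(e,u)\in\Gamma$.*

(b) *If $(e,u)\in\Gamma$ and $e'\ge e$, then $(e',u)\in\Gamma$.*

(c) *If $\{(e_\alpha,u_\alpha)\}$ is a net in $\Gamma$ and $e_\alpha\to e$ in the Fréchet topology of $E_i$, then a subnet of $\{u_\alpha\}$ converges to some $u$ with $(e,u)\in\Gamma$.*

PROOF. For $i\le2$, let $U$ be as in Lemma 2.1. If $i=1$, take $\Gamma=\{(e,u);\ e\ge0,\ u\in e(P_1\cap U)\}$. The three properties follow from the compactness and convexity of $P_1\cap U$.

For $i=2,3$, let $\{q_k\}$ be seminorms defining the Fréchet topology, and let $\{d_n\}$ be a dense sequence. Denote by $p_{k,n}(u)$ the $q_k$-distance from $u$ to the span of $d_1,\dots,d_{n-1}$. These are continuous seminorms, $p_{k,1}=q_k$, and $p_{k,n}(u)\downarrow0$ as $n\to\infty$.

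If $i=2$, let $c_k\ge1$ be a bound for $q_k$ on $P_1\cap U$, and define $\Gamma$ by

$$p_{k,n}(u)\le2^kc_ke_n\qquad(k,n\ge1).$$

For $u\in m(P_1\cap U)$ we have $p_{k,n}(u)/(2^kc_k)\le m2^{-k}$. So the supremum over $k$ of these quotients tends to $0$ as $n\to\infty$, which gives (a).

If $i=3$, index the coordinates of $\omega$ by pairs $(k,j)$ with $k\ge1$, $j\ge0$, and define $\Gamma$ by

$$q_k(u)\le e_{k,0},\qquad p_{k,n}(u)\le e_{k,0}/j+e_{k,j}/n\qquad(k,j,n\ge1).$$

Given $u$, choose $n_{k,j}$ with $p_{k,n}(u)\le1/j$ for $n\ge n_{k,j}$. Then $e_{k,0}=q_k(u)+1$ and $e_{k,j}=n_{k,j}q_k(u)$ give (a).

In both cases $\Gamma$ is a closed cone satisfying (b). Take a net as in (c), and fix $k$ and $\varepsilon>0$. The defining inequalities provide $c$ and $n$ such that eventually $q_k(u_\alpha)\le c$ and $p_{k,n}(u_\alpha)<\varepsilon$. (For $i=3$, choose first $j$ and then $n$.) Hence $u_\alpha$ eventually lies in a finite union of $q_k$-balls of radius $2\varepsilon$. A universal subnet is therefore a Cauchy net, and (c) follows.

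## §3. Representation of programs

The sufficiency in Theorem 1.1 is contained in

THEOREM 3.1. *Let $P$ and $P_1$ be as in Theorem 1.1, the type of $P_1$ being at most that of $P$. Let $y_0\in Y$ take both signs on $P$. Then every program $\Lambda_1=(A_1,Q_1,y_1)$ over $P_1$ is represented by a program over $P$ with objective $y_0$.*

Such a $y_0$ exists, since $P$ contains two independent vectors.

PROOF. Let $i$ be the type of $P$. Take $T$ from Theorem 2.1 with $g=y_0$, and $\Gamma$ from Theorem 2.2. Let $Z_1$ be the constraint space of $\Lambda_1$, put $V=E_i\times\mathbb R$, and define

$$\begin{aligned}Ax&=(Tx,\ y_0(x),\ 0)\in V\times Z_1,\\ Q&=\{(e,\rho,z);\ (e,u)\in\Gamma,\ y_1(u)\le\rho,\ A_1u+z\in Q_1\ \text{ for some }u\}.\end{aligned}\tag{3.1}$$

The set $Q$ is a cone. By (c), it is closed when $E_i$ carries its Fréchet topology and $Z_1$ its weak topology. Being convex, it is weakly closed.

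A point $(e,\rho,z,r)$ belongs to the set $H$ of $(A,Q,y_0)$ if and only if there are $x\in P$ and $u\in P_1$ with

$$(Tx-e,u)\in\Gamma,\qquad A_1u-z\in Q_1,\qquad y_1(u)+\rho\le y_0(x)\le r.\tag{3.2}$$

These conditions imply $(z,r-\rho)\in H_1$. Conversely, suppose that $u\in P_1$ satisfies $A_1u-z\in Q_1$ and $y_1(u)\le r-\rho$. Choose $e'$ with $(e',u)\in\Gamma$ by (a), and then $x\in P$ with $Tx\ge e+e'$ and $y_0(x)=r$ by (2.1). Then (3.2) holds by (b). Thus

$$H=\{(e,\rho,z,r);\ (z,r-\rho)\in H_1\},$$

which is the required representation with $\lambda(e,\rho)=\rho$.

To separate the types, we prepare

LEMMA 3.1. (1) *There is a program over $\ell^1_+$ which is not represented over any cone of type 1.*

(2) *There is a program over $\omega_+$ which is not represented over any cone of type at most 2.*

PROOF. Both programs will have objective $0$. Put $L=\{z;\ (z,0)\in H\}$. If $(A',Q',y')$ is a representing program over $P=\bigcup B_n$, then $L$ is the union of the sets

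$$L_n=\{z;\ A'x-(0,z)\in Q'\ \text{ and }\ y'(x)\le0\ \text{ for some }x\in B_n\}.$$

(1) Take $Z=\omega$, $Q=\omega_+$ and $(Ax)_k=\sum_{n\ge k}x_n$. Then $L=\{z;\ \limsup z_k\le0\}$. If the $B_n$ are compact, the $L_n$ are closed in $\omega$. By Baire's theorem, some $L_n$ contains a ball of $c_0$, say with center $z$. Taking a coordinatewise limit, we find $z+(\varepsilon,\varepsilon,\dots)\in L_n$ for some $\varepsilon>0$. This point is not in $L$.

(2) Take $Z=\mathbb R^{\mathbb N\times\mathbb N}$, $Q=Z_+$ and $(Ax)_{k,j}=x_k$. Then $L$ consists of the matrices each of whose rows is bounded above. Let the $B_n$ be closed, bounded and convex. By (A.2) and the closedness of $Q'$, each $L_n$ contains the sum of every convergent convex series of its points. In a metrizable topological linear space, a set with this property has the same interior as its closure [8].

The Fréchet space $(\ell^\infty)^{\mathbb N}$ is continuously embedded in $Z$ and is contained in $L$. By Baire's theorem, some $L_n\cap(\ell^\infty)^{\mathbb N}$ has an interior point $z$ in that space. Hence, for some $k$, the set $L_n$ contains $z+c\,\delta_{k,j}$ for all $c\in\mathbb R$ and all $j$, where the $\delta_{k,j}$ are the matrix units. It then contains $\sum_j2^{-j}(z+2^jj\,\delta_{k,j})$, whose $k$-th row is unbounded above. This is a contradiction.

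PROOF OF THEOREM 1.1. Only the necessity remains. Suppose that the type of $P_1$ exceeds that of $P$. By Theorem 3.1, all programs over $\ell^1_+$ are represented over $P_1$ if $P$ is of type 1, and all programs over $\omega_+$ are represented over $P_1$ if $P$ is of type 2. By transitivity and Lemma 3.1, not all programs over $P_1$ can be represented over $P$.

The corollary follows because $\mathbb R^2_+$, $\ell^1_+$ and $\omega_+$ are of types 1, 2 and 3.

REMARK 3.1. An answer to problem (H) for all programs over $C_+[0,1]$, or over any other cone of type 2, would thus answer it for all closed cones in all separable Banach spaces. For separable reflexive spaces, it is enough to treat programs with two non-negative variables.

## §4. Condition (F)

The program (3.1) does not satisfy (F). If $P$ is not locally compact, this can be repaired without changing any value.

THEOREM 4.1. *In the situation of Theorem 3.1, assume that $P$ is not locally compact. Then there are a program $\Lambda=(A,Q,y_0)$ over $P$ with $P\cap A^{-1}(Q)=\{0\}$ and a continuous affine map $\iota:Z_1\to Z$ such that*

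$$M(\iota z)=M_1(z),\qquad M^*(\iota z)=M_1^*(z)\qquad\text{for all }z\in Z_1.$$

*Each of (1.1) and (1.2) has an optimal solution for $\Lambda$ at $\iota z$ if and only if it has one for $\Lambda_1$ at $z$.*

PROOF. Take $T$, $h_j$ and $l_j$ as in the second part of Theorem 2.1. Let $\Lambda'=(A',Q',y_0)$ be the program (3.1), with constraint space $Z'=V\times Z_1$. The set

$$G=\{(x,\tau)\in X\times\mathbb R;\ \tau\ge0,\ \ l_j(x)\ge0,\ \ h_j(x)^2\le\tau\,l_j(x)\ \text{ for all }j\}$$

is a closed cone. Put

$$Z=X\times\mathbb R\times Z',\qquad Q=G\times Q',\qquad Ax=(x,0,A'x),\qquad\iota z=(0,-1,(0,z)).$$

If $Ax\in Q$, then all $h_j(x)$ vanish, so that $x=0$.

In the proof of Theorem 3.1 the point $x$ may be chosen to satisfy (2.2), that is, $(x,1)\in G$. Therefore

$$(0,-1,z',r)\in H\iff(z',r)\in H'.\tag{4.1}$$

This proves the assertions on (1.1).

If $w'$ is dual feasible for $\Lambda'$, then $(0,0,w')$ is dual feasible for $\Lambda$, with the same objective value. Conversely, let $(y,\tau,w')$ be dual feasible for $\Lambda$. By (1.3) and (4.1), we have $w'(z')-\tau\le r$ for all $(z',r)\in H'$. Since $H'$ is a cone, $\tau\ge0$ and $w'$ is dual feasible for $\Lambda'$. Its objective value $w'(0,z)$ is at least the value $w'(0,z)-\tau$ of $(y,\tau,w')$. This proves the assertions on (1.2).

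When $X$ is a separable Fréchet space, we may take $P_1=P$. Thus, if $P$ is not locally compact, the values and the solvability of every program over $P$ already occur under condition (F). We do not assert here that closedness passes from $H_1$ to $H$.

COROLLARY. *For a closed cone $P$ in an admissible space, the following are equivalent:*

(1) *$P$ is locally compact.*

(2) *$H$ is closed for every program over $P$ satisfying* (F).

(3) *$M(z_0)=M^*(z_0)$ for every program over $P$ satisfying* (F) *and every $z_0$ at which both values are finite.*

PROOF. The implications (1) ⇒ (2) ⇒ (3) were recalled in §1. Kretschmer's example [12; Example 3.1] is a program over the type 1 cone $L^2_+[0,1]\times\mathbb R_+$ with $M=2$ and $M^*=1$. If $P$ is not locally compact, Theorem 4.1 reproduces these values over $P$ under condition (F).

For reflexive Banach spaces, converses of Dieudonné's closedness theorem were obtained by Adly, Ernst and Théra [1].

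## §5. Exact dual problems

When (1.2) leaves a gap, one may try to replace it by another problem. Let $Z$ be a separable Fréchet space. By an *exact Borel dual* of a program we mean a standard Borel space $\Omega$ of multipliers, together with a Borel function $\Phi:Z\times\Omega\to[-\infty,\infty]$, such that

$$M(z_0)=\sup\{\Phi(z_0,\zeta);\ \zeta\in\Omega\}\qquad\text{for all }z_0\in Z.$$

Infeasible multipliers are given the value $-\infty$. No linearity or convexity is required, and a multiplier may be any sequence of elements of $W$. For descriptive set theory we refer to [9].

Let $\mathcal S$ be the set of finite sequences of positive integers, and $|s|$ the length of $s$. We shall use the closed cone

$$\mathcal M=\Bigl\{a\in\ell^1_+(\mathcal S);\ a_s=2\sum_na_{sn}\ \text{ for all }s\Bigr\}.$$

The formula $\mu_a(N_s)=2^{|s|}a_s$ identifies $\mathcal M$ with the cone of finite positive Borel measures on $\mathbb N^{\mathbb N}$.

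THEOREM 5.1. *Let $P$ be a closed cone in an admissible space.*

(1) *If $P$ is of type 1, it is a union of nonempty compact convex sets $K_n$, and every program over $P$ satisfies*

$$M(z_0)=\sup_{w_1,w_2,\ldots\in Q^+}\ \inf_n\Bigl[w_n(z_0)+\min_{x\in K_n}(y_0-A^*w_n)(x)\Bigr].\tag{5.1}$$

(2) *If $P$ is not of type 1 and $y_0$ takes both signs on $P$, there are a program $(A,\omega_+,y_0)$ over $P$ satisfying* (F)*, with $Z=\omega$, and a continuous map $b$ of a Cantor set $\Theta$ into $\omega$ such that*

$$M^*(b(\theta))=0,\qquad M(b(\theta))\in\{0,1\}\qquad(\theta\in\Theta),$$

*and the set of $\theta$ for which there is no duality gap is complete analytic.*

PROOF. (1) The sets $K_n$ exist by (A.3). Let $M_n$ be the value of (1.1) with $K_n$ in place of $P$. By the minimax theorem [5],

$$M_n(z_0)=\sup_{w\in Q^+}\Bigl[w(z_0)+\min_{x\in K_n}(y_0-A^*w)(x)\Bigr].\tag{5.2}$$

Since $M=\inf_nM_n$ and the $w_n$ are chosen independently, (5.1) follows.

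(2) Let $\Theta=\{0,1\}^{\mathcal S}$. Consider the following program over $\mathcal M\times\mathbb R_+$, with $Z_1=\mathbb R\times\mathbb R^{\mathcal S}$ and right-hand side $z(\theta)=(1,-\theta)$:

$$\text{minimize }\eta\quad\text{subject to}\quad a_\emptyset+\eta\ge1,\qquad-a_s\ge-\theta_s\quad(s\in\mathcal S).$$

Let $\Theta_0$ be the set of $\theta$ for which some $\sigma\in\mathbb N^{\mathbb N}$ satisfies $\theta_{\sigma|k}=1$ for all $k\ge0$. This set is dense in $\Theta$, and it is complete analytic [9; 27.1].

If $\theta\in\Theta_0$, the unit mass at such a $\sigma$ shows that the value is $0$. If $a\in\mathcal M$ is nonzero, then $a_{\sigma|k}>0$ for some $\sigma$ and all $k$. So for $\theta\notin\Theta_0$ the constraints force $a=0$, and the value is $1$. The multiplier $0$ is dual feasible.

Apply Theorem 4.1, and call the resulting program $(\tilde A,\tilde Q,y_0)$. Its constraint space is a Souslin space, so $\tilde Q$ is defined by inequalities $w_k\ge0$, $k\ge1$. The multiplier $0$ gives rise to a dual feasible $w_0\in\tilde Q^+$ which vanishes on $\iota(Z_1)$. Put

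$$Ax=(w_k(\tilde Ax))_{k\ge0},\qquad b(\theta)=(w_k(\iota z(\theta)))_{k\ge0}.$$

The feasible sets are unchanged, and (F) still holds. The multiplier belonging to $w_0$ shows that $M^*\circ b\ge0$. The function $M^*\circ b$ is lower semicontinuous, and on the dense set $\Theta_0$ it is at most $M\circ b=0$. Hence it vanishes identically, and the gap is zero exactly on $\Theta_0$.

COROLLARY. *A closed cone $P$ in an admissible space is of type 1 if and only if every program over $P$ with a separable Fréchet constraint space has an exact Borel dual.*

PROOF. For type 1, (5.2) shows that $M=\inf M_n$ is a Borel function, so an exact Borel dual exists. For the other types, an exact Borel dual of the program in (2) would make $\{\theta;\ M(b(\theta))>0\}$ analytic. This is impossible, since its complement is complete analytic.

REMARK 5.1. Formula (5.1) is a routine variant of Duffin's asymptotic duality [3]; the substance of the corollary is the converse. The obstruction in (2) occurs for one fixed system of countably many scalar inequalities, in which only the right-hand side varies. It does not exclude duals which use nets or arbitrarily long transfinite iterations of limits. Ostrovskii [13] showed that weak* closures of convex sets require such iterations in the dual of every non-reflexive Banach space.

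## §6. The closedness of the set $H$

We return to problem (H). Let $Z$ be a separable Fréchet space, and fix $A$, $y_0$ and a sequence $\{w_k\}$ in $W$. For $I\subset\mathbb N$ put $Q_I=\{z;\ w_k(z)\ge0\text{ for all }k\in I\}$, and let $H_I$ be the set $H$ of the program $(A,Q_I,y_0)$. Problem (H) for these programs asks for a description of

$$\mathcal C=\{I\in2^{\mathbb N};\ H_I\text{ is closed}\}.$$

THEOREM 6.1. *Let $P$ be a closed cone in an admissible space. The set $\mathcal C$ is always $\Pi^1_2$, and it is coanalytic if $P$ is of type 1. If $P$ is not of type 1, the data can be so chosen that $\mathcal C$ is $\Pi^1_2$-complete.*

PROOF. The set $\{(I,z,r);\ (z,r)\in H_I\}$ is the projection of a closed set along $P$. So it is analytic, and it is an $F_\sigma$ set if $P$ is $\sigma$-compact. Being convex, $H_I$ is closed if and only if it contains the limit of each of its sequences which converges in the Fréchet topology. This gives both upper bounds.

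Now let $P$ be of type $i\ge2$. For $\sigma$ in $\mathcal S$ or in $\mathbb N^{\mathbb N}$, let $\phi(\sigma)$ be the sum of $2^{-k}$ over all $k$ such that $\sigma_k$ is odd. Put $\gamma(\sigma)=(1,\phi(\sigma),\phi(\sigma)^2)$. Denote by $s'$ the sequence $s$ without its last term, and define $A_1:\ell^1(\mathcal S)\to\mathbb R^3$ by

$$A_1a=a_\emptyset\gamma(\emptyset)+\sum_{s\ne\emptyset}2^{|s|}a_s\bigl(\gamma(s)-\gamma(s')\bigr).$$

This map is bounded, because $|\phi(s)-\phi(s')|\le2^{-|s|}$. By telescoping, $A_1a=\int\gamma\,d\mu_a$ for $a\in\mathcal M$.

For $J\subset\mathcal S$, put $\mathcal M^J=\{a\in\mathcal M;\ a_s=0\text{ for }s\in J\}$. If $J$ is the complement of a tree $\mathcal T$, then $\mathcal M^J$ consists of the measures carried by the set $[\mathcal T]$ of its infinite branches. In this case

$$A_1(\mathcal M^J)\text{ is closed}\iff\phi([\mathcal T])\text{ is closed}.\tag{6.1}$$

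Indeed, if $\phi([\mathcal T])$ is compact, then $A_1(\mathcal M^J)$ is generated by the compact convex hull of $\gamma([\mathcal T])$, which lies in a plane missing $0$. If $c$ belongs to the closure of $\phi([\mathcal T])$ but not to this set, then $(1,c,c^2)$ is in the closure of $A_1(\mathcal M^J)$. It is not in $A_1(\mathcal M^J)$, since $\int(\phi-c)^2d\mu>0$ for every probability measure $\mu$ on $[\mathcal T]$.

Take $\Gamma$ from Theorem 2.2 for $\mathcal M$. Apply (3.1), with $\Gamma\cap(E_i\times\mathcal M^J)$ in place of $\Gamma$, to the program $(A_1,\{0\},0)$ over $\mathcal M^J$. We obtain programs $(A,Q^J,y_0)$ over $P$ in which $Z=E_i\times\mathbb R^4$, $A$ and $y_0$ do not depend on $J$. The set $H$ of such a program is closed exactly when $A_1(\mathcal M^J)$ is.

Property (c), applied with constant $e$, shows that $Q^J$ is the intersection of the cones $Q^{J_0}$ with $J_0\subset J$ finite. Describe each $Q^{J_0}$ by countably many inequalities, and let $\{w_k\}$ enumerate all of them. Let $I(J)$ be the set of indices assigned to the finite subsets of $J$. Then $J\mapsto I(J)$ is continuous and $Q_{I(J)}=Q^J$.

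Let $\Sigma\subset2^{\mathbb N}$ be any $\Pi^1_2$ set. The irrationals of $[0,1]$ are homeomorphic to $\mathbb N^{\mathbb N}$. So there is an analytic set $\mathcal A\subset2^{\mathbb N}\times[0,1]$ such that every section $\mathcal A_\theta$ contains the rationals of $[0,1]$, and $\theta\in\Sigma$ if and only if $\mathcal A_\theta=[0,1]$. Equivalently, $\theta\in\Sigma$ if and only if $\mathcal A_\theta$ is closed.

Choose a tree $\mathcal T$ on $2\times2\times\mathbb N$ whose branches $(\theta,\alpha,\beta)$ project onto the analytic set $\{(\theta,\alpha);\ \sum2^{-k}\alpha_k\in\mathcal A_\theta\}$. The tree

$$\mathcal T_\theta=\{(2\beta_k-\alpha_k)_{k\le n};\ (\theta|n,\alpha|n,\beta|n)\in\mathcal T,\ n\ge0\}$$

depends continuously on $\theta$, and $\phi([\mathcal T_\theta])=\mathcal A_\theta$. By (6.1), $\theta\in\Sigma$ if and only if $I(\mathcal S\setminus\mathcal T_\theta)\in\mathcal C$. This completes the proof.

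A $\Pi^1_2$-complete set is neither analytic nor coanalytic. So, for a cone which is not of type 1, neither the closedness of $H$ nor its failure can be characterized by the existence of a certificate with a Borel verification. For closed cones in Euclidean spaces, Liu and Pataki [11] gave finite certificates of non-closedness. Coanalytic completeness of closedness, for three-dimensional images of a fixed entropy cone, was proved in [17; Theorem 6].
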